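# Convergence of the Gauss-Newton method with an arbitrary step bound for convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-local convergence of the Gauss-Newton method for minimizing $h\circ F$, where $h$ is convex and the steps are confined to a Euclidean ball of fixed radius $\Delta$. A theorem of Li and Ng, based on the weak-Robinson condition and an affine invariant Lipschitz condition, requires $\Delta$ to be at least the length $\delta$ of the first unrestricted step. We extend it to arbitrarily small $\Delta$, at the price of a stronger smallness condition when $\Delta<\delta$. Let $K$ be the Lipschitz modulus, let $\rho$ be the rank of the initial Jacobian, and let the steps be chosen with minimal norm. With an absolute constant $c$, the condition $K\delta\le c/(\rho^2\log(\rho+1))$ gives convergence to a solution for every $\Delta>0$. For a given $\Delta<\delta$, it suffices that $K\delta\le c/(\rho\log(2+\delta/(\rho\Delta)))$. An example shows that the dependence on $\rho$ is unavoidable: no bound on $K\delta$ that is valid for all $\Delta$ and $h$ can be of larger order than $1/\rho$.

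2020 *Mathematics Subject Classification.* 65K05, 90C30; Secondary 65H10.

*Key words and phrases.* Gauss-Newton method, convex composite optimization, weak-Robinson condition, step bound, self-contracted curve, convergence criterion.

## 1. Introduction

Let $F:\mathbb R^v\to\mathbb R^m$ be continuously differentiable, and let $h:\mathbb R^m\to\mathbb R$ be a convex function with a nonempty set $C$ of minimum points. We are concerned with the convex inclusion problem

$$F(x)\in C \tag{1.1}$$

and the convex composite problem

$$\min_{x\in\mathbb R^v}h(F(x)). \tag{1.2}$$

Every solution of (1.1) solves (1.2). For $\Delta\in(0,+\infty]$, let $D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$, and let

$$\mathfrak D_\Delta(x):=\{d\in\mathbb R^v:\ \|d\|\le\Delta,\ F(x)+F'(x)d\in C\}.$$

Here and below the norm is Euclidean. Given $\eta\ge1$ and $x_0\in\mathbb R^v$, the Gauss-Newton method of Burke and Ferris [2] reads as follows.

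**Algorithm $\mathbf A(\eta,\Delta,x_0)$.** For $k=0,1,\dots$, pick $d_k\in D_\Delta(x_k)$ with $\|d_k\|\le\eta\,d(0,D_\Delta(x_k))$, and put $x_{k+1}=x_k+d_k$.

Its local convergence was studied in [2, 10]. The semi-local theory goes back to Robinson's work [12] on cone inclusions; see [5] for an affine invariant version in Banach spaces. Put

$$\delta:=d(0,\mathfrak D_\infty(x_0)),\qquad \rho:=\operatorname{rank}F'(x_0). \tag{1.3}$$

When $C$ is a cone, Li and Ng [9, Theorem 4.1] (see also [8]) proved convergence under the weak-Robinson condition and an affine invariant $L$-average Lipschitz condition. For a constant Lipschitz modulus $K$, their criterion is

$$\eta\delta\le\min\Big\{\frac1{K(\eta+1)},\ \Delta\Big\}. \tag{1.4}$$

The requirement $\eta\delta\le\Delta$ ensures that every step solves the linearized inclusion, so that the iterates depend on $h$ only through $C$. The theorems for quasi-regular initial points in [6, 7] contain a requirement of the same kind, and later work such as [1] is directed at tighter majorizing sequences. We know of no published semi-local criterion for this algorithm that allows $\Delta<\delta$. In that range the first steps are cut short, and their directions depend on the shape of all the level sets of $h$.

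Our main result, Theorem 4.1, contains the theorem of Li and Ng and covers this range. Let

$$\Phi:=\rho\,\min\Big\{\log\Big(2+\frac{\delta}{\rho\Delta}\Big),\ \rho\log(\rho+1)\Big\}. \tag{1.5}$$

Suppose that $\Delta<\delta$ and that the weak-Robinson and Lipschitz conditions hold on the ball of radius $4\delta$ about $x_0$. We prove that the iterates converge to a solution of (1.1), eventually at a quadratic rate, if

$$\eta K\Delta\le1\qquad\text{and}\qquad K\delta\le\max\Big\{\frac{\Delta}{20\delta},\ \frac{10^{-6}}{\Phi}\Big\}. \tag{1.6}$$

The first term of the maximum comes from an elementary estimate, and the second is the main point of the paper. Since $\Phi\le\rho^2\log(\rho+1)$, it yields a criterion with no lower bound on $\Delta$ and no assumption on the growth or conditioning of $h$. We also allow $C$ not to be a cone, by stating the hypotheses in terms of its recession cone.

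The requirement $\eta\delta\le\Delta$ cannot simply be deleted from (1.4). Theorem 5.4 shows that the method can stop at a non-solution when $10^5\max\{\Delta/\delta,1/\rho\}\le K\delta\le1$. Thus the second condition in (1.6) is optimal up to an absolute constant if $\delta\le\rho\Delta$, and up to a logarithmic factor otherwise. For criteria that do not involve $\Delta$, a gap between the orders $1/(\rho^2\log(\rho+1))$ and $1/\rho$ remains open. The numerical constants have not been optimized.

For small $\Delta$, the iterates resemble a steepest descent curve of a convex function. Manselli and Pucci [11] bounded the length of such curves, and their result was extended to self-contracted curves in [3] and to $\lambda$-curves in [4]. These bounds are at least exponential in the dimension, so adding up the linearization errors step by step would give an exponentially small criterion. We estimate the accumulated error instead by Young's method [16] for Stieltjes sums, in which the length enters only through its logarithm.

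Section 2 collects notation and known facts on majorizing functions. Section 3 puts the hypotheses in dual form and analyzes the steps that are cut short. The main theorem is proved in Section 4. Section 5 treats conditions of Kantorovich and Smale type and ends with the examples on sharpness.

## 2. Preliminaries

We write $\mathbf B(x,r)$ for the open ball with center $x$ and radius $r$, and $d(x,S)$ for the distance from $x$ to $S$, with $d(x,\emptyset)=+\infty$. Logarithms are natural. The case $\delta=0$ is trivial, and we assume that $0<\delta<+\infty$; in particular, $\rho\ge1$.

**Remark 2.1.** (a) If $0\in D_\Delta(x_k)$, the sequence is constant from $x_k$ on, and we say that the algorithm stops at $x_k$.

(b) Step $k$ is called *full* if $\mathfrak D_\Delta(x_k)\ne\emptyset$, and *truncated* otherwise. For a full step, $D_\Delta(x_k)=\mathfrak D_\Delta(x_k)$, and so

$$F(x_k)+F'(x_k)d_k\in C,\qquad \|d_k\|\le\min\{\Delta,\ \eta\,d(0,\mathfrak D_\infty(x_k))\}. \tag{2.1}$$

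Let $L$ be a positive, nondecreasing, absolutely continuous function on $[0,\Lambda)$, where $\Lambda\le+\infty$ and $\int_0^\Lambda L=+\infty$. For $\alpha,\xi>0$, define $r_\alpha$, $b_\alpha$ and $\phi_\alpha$ by

$$\alpha\int_0^{r_\alpha}L(\tau)\,d\tau=1,\qquad b_\alpha=\alpha\int_0^{r_\alpha}L(\tau)\tau\,d\tau,\qquad \phi_\alpha(t)=\xi-t+\alpha\int_0^tL(\tau)(t-\tau)\,d\tau.$$

Let $t_0=0$ and $t_{k+1}=t_k-\phi_\alpha(t_k)/\phi_\alpha'(t_k)$, so that $t_1=\xi$. The next lemma is taken from [9, Lemma 2.2]; see also [7, 14].

**Lemma 2.2.** *If $0<\xi\le b_\alpha$, then $\phi_\alpha$ has a smallest zero $r_\alpha^*\le r_\alpha$. The sequence $\{t_k\}$ increases strictly to $r^*_\alpha$, and $\{t_{k+1}-t_k\}$ is nonincreasing.*

## 3. Convex process and truncated steps

Let $C_\infty$ be the recession cone of $C$, and let $T_{x_0}$ be the convex process

$$T_{x_0}d:=F'(x_0)d-C_\infty\qquad\text{for each }d\in\mathbb R^v.$$

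Its range $\mathrm R(T_{x_0})$ is a convex cone. For a linear map $H$ with $\mathrm R(H)\subseteq\mathrm R(T_{x_0})$, put $\|T_{x_0}^{-1}H\|:=\sup_{\|u\|\le1}d(0,T_{x_0}^{-1}(Hu))$. If $C$ is a cone, then $C_\infty=C$ and the following notions are those of [9].

**Definition 3.1.** (a) The *weak-Robinson condition* holds on $\mathbf B(x_0,r)$ if $\mathfrak D_\infty(x_0)\ne\emptyset$ and $\mathrm R(F'(x))\subseteq\mathrm R(T_{x_0})$ for each $x\in\mathbf B(x_0,r)$.

(b) Assume (a) with $r\le\Lambda$. The pair $(T_{x_0}^{-1},F')$ satisfies the *$L$-average Lipschitz condition* on $\mathbf B(x_0,r)$ if

$$\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\le\int_{\|x'-x_0\|}^{\|x'-x_0\|+\|x-x'\|}L(\tau)\,d\tau\qquad\text{whenever }\|x'-x_0\|+\|x-x'\|<r.$$

(c) Assume (a). The pair is *Lipschitz continuous with modulus $K>0$* on $\mathbf B(x_0,r)$ if $\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\le K\|x-x'\|$ for all $x,x'$ in this ball.

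We shall use these conditions in a dual form, in the spirit of the adjoint of a convex process [13, Section 39]. Define the convex cone $P$ and the seminorm $|\cdot|$ on $\mathbb R^m$ by

$$P:=\{\lambda:\ \langle\lambda,y\rangle\le0\ \text{ for all }y\in C_\infty\},\qquad |\lambda|:=\|F'(x_0)^T\lambda\|.$$

**Lemma 3.2.** *The following assertions hold.*

(i) *$\partial h(z)\subseteq P$ for each $z\in\mathbb R^m$.*

(ii) *If the weak-Robinson condition holds on $\mathbf B(x_0,r)$, then, for $x,x'$ in this ball and $\lambda\in P$,*
$$\|(F'(x)-F'(x'))^T\lambda\|\le\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\,|\lambda|.$$

(iii) *Let $z\in C$ and $t\ge0$. If $\langle\lambda,F(x)-z\rangle\le t\|F'(x)^T\lambda\|$ for all $\lambda\in P$, then $d(0,\mathfrak D_\infty(x))\le t$.*

*Proof.* A linear functional that is bounded above on $C$ belongs to $P$. If $\lambda\in\partial h(z)$, then $\langle\lambda,y-z\rangle\le h(y)-h(z)\le0$ for $y\in C$, which gives (i).

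Let $H=F'(x)-F'(x')$, $\|u\|\le1$ and $y\in T_{x_0}^{-1}(Hu)$. Then $F'(x_0)y-Hu\in C_\infty$, so $-\langle H^T\lambda,u\rangle\le-\langle\lambda,F'(x_0)y\rangle\le|\lambda|\,\|y\|$. Taking the infimum over $y$ and the supremum over $u$ gives (ii).

If the conclusion of (iii) fails, the compact convex set $\{F(x)+F'(x)d:\|d\|\le t\}$ is disjoint from $C$. Hence some $\lambda$ satisfies $\sup_{y\in C}\langle\lambda,y\rangle<\langle\lambda,F(x)\rangle-t\|F'(x)^T\lambda\|$. This $\lambda$ lies in $P$ and violates the hypothesis. □

**Lemma 3.3.** *Suppose that the weak-Robinson and $L$-average Lipschitz conditions hold on $\mathbf B(x_0,r)$. Let $F(x)+F'(x)d\in C$, $\|x-x_0\|\le t$, $t+\|d\|\le t'<r$ and $\int_0^{t'}L<1$. Then*

$$d(0,\mathfrak D_\infty(x+d))\le\Big(1-\int_0^{t'}L(\tau)\,d\tau\Big)^{-1}\int_0^{\|d\|}L(t+\tau)(\|d\|-\tau)\,d\tau.$$

*Proof.* Let $z=F(x)+F'(x)d$ and $\lambda\in P$. By Lemma 3.2(ii),

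$$\langle\lambda,F(x+d)-z\rangle=\int_0^1\langle\lambda,(F'(x+\tau d)-F'(x))d\rangle\,d\tau\le|\lambda|\int_0^{\|d\|}L(t+\tau)(\|d\|-\tau)\,d\tau$$

and $\|F'(x+d)^T\lambda\|\ge(1-\int_0^{t'}L)|\lambda|$. Now apply Lemma 3.2(iii). □

For the rest of this section we make the following standing assumptions: $\Delta<\delta$, the weak-Robinson condition holds on $\mathbf B:=\mathbf B(x_0,4\delta)$, and $(T_{x_0}^{-1},F')$ is Lipschitz continuous on $\mathbf B$ with a modulus $K$ such that $K\delta\le1/20$. Put

$$\varepsilon:=8K\delta,\qquad E(x,y):=F(y)-F(x)-F'(x)(y-x).$$

Let $x,x',y\in\mathbf B$ and $\lambda\in P$. Then $K\|x-x'\|\le\varepsilon$, and Lemma 3.2(ii) gives

$$\|(F'(x)-F'(x'))^T\lambda\|\le K\|x-x'\|\,|\lambda|,\qquad \|F'(x)^T\lambda\|\ge\big(1-\tfrac\varepsilon2\big)|\lambda|\ge\tfrac45|\lambda|, \tag{3.1}$$

$$|\langle\lambda,E(x,y)\rangle|\le\tfrac K2\|y-x\|^2|\lambda|. \tag{3.2}$$

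Since $E(x,y)-E(x',y)=-E(x',x)+(F'(x')-F'(x))(y-x)$, we also have

$$|\langle\lambda,E(x,y)-E(x',y)\rangle|\le K\big(\tfrac12\|x-x'\|+\|y-x\|\big)\|x-x'\|\,|\lambda|. \tag{3.3}$$

Fix $\bar x$ such that $\|\bar x-x_0\|=\delta$ and $\bar z:=F(x_0)+F'(x_0)(\bar x-x_0)\in C$. Let $\{x_k\}$ be generated by Algorithm $\mathbf A(\eta,\Delta,x_0)$.

**Lemma 3.4.** *Suppose that $x_0,\dots,x_n\in\mathbf B$ and that the steps $0,\dots,n-1$ are truncated. Then, for each $k<n$, there is $\lambda_k\in P$ such that*

$$d_k=-F'(x_k)^T\lambda_k,\qquad\|d_k\|=\Delta,\qquad|\lambda_k|\le\tfrac54\Delta, \tag{3.4}$$

$$\langle\lambda_k,F(x_k)-\bar z\rangle\ge\Delta^2,\qquad\langle\lambda_k,F(x_k)-F(x_j)\rangle\ge\tfrac34\Delta^2\quad\text{for }k<j\le n. \tag{3.5}$$

*Proof.* Let $z_k=F(x_k)+F'(x_k)d_k$, so that $z_k\notin C$. By the optimality of $d_k$, there are $g\in\partial h(z_k)\subseteq P$ and $t\ge0$ with $F'(x_k)^Tg+td_k=0$ and $t(\Delta-\|d_k\|)=0$.

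Suppose that $t=0$. By (3.1), $|g|=0$ and $F'(x)^Tg=0$ throughout $\mathbf B$. Hence $\langle g,z_k\rangle=\langle g,F(x_0)\rangle=\langle g,\bar z\rangle$. This gives $h(\bar z)\ge h(z_k)$, which is impossible. Thus $t>0$, and $\lambda_k:=g/t$ satisfies (3.4).

Since $\langle\lambda_k,F(x_k)-z_k\rangle=\Delta^2$, the subgradient inequality shows that

$$h(z)\le h(z_k)\ \Longrightarrow\ \langle\lambda_k,F(x_k)-z\rangle\ge\Delta^2. \tag{3.6}$$

Taking $z=\bar z$ gives the first part of (3.5). For $k<n$ and $1\le j\le n$, (3.2) yields

$$|\langle\lambda_k,F(x_j)-z_{j-1}\rangle|\le\tfrac58K\Delta^3\le\tfrac14\Delta^2. \tag{3.7}$$

With $j=k\ge1$, (3.6) and (3.7) force $h(z_{k-1})>h(z_k)$. Consequently (3.6) applies to $z=z_{j-1}$ whenever $k<j\le n$, and (3.7) then gives the second part of (3.5). □

In the situation of Lemma 3.4, it follows from (3.4) that, for each $y\in\mathbf B$,

$$2\langle\lambda_k,F(x_k)-F(y)\rangle=\|y-x_k\|^2-\|y-x_{k+1}\|^2+\Delta^2-2\langle\lambda_k,E(x_k,y)\rangle. \tag{3.8}$$

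We have to control the sum of the last terms. An *interval* is a set of integers $I=[a,b)$ with $0\le a<b\le n$. For such $I$, put

$$u_I=u_{ab}:=x_b-x_a,\qquad\mu_I:=\sum_{k\in I}\lambda_k\in P,\qquad w_I=w_{ab}:=\operatorname{diam}\{x_a,\dots,x_b\},$$

and let $u_{bb}:=0$. Call a family $(\psi_k)_{k\in I}$ in $\mathbb R^m$ *admissible* if $|\langle\lambda,\psi_i-\psi_j\rangle|\le\|x_i-x_j\|\,|\lambda|$ for all $i,j\in I$ and $\lambda\in P$. Define

$$s(I):=\sup_{(\psi_k)\text{ admissible}}\Big|\sum_{k\in I}\langle\lambda_k,\psi_k-\psi_a\rangle\Big|,\qquad S(I):=\max_{\mathcal F}\sum_{J\in\mathcal F}s(J),$$

where $\mathcal F$ runs over the families of disjoint subintervals of $I$. Clearly $s(I)=0$ if $I$ has one element. If $I''$ begins where $I'$ ends, splitting the sum gives

$$s(I'\cup I'')\le s(I')+s(I'')+\|u_{I'}\|\,|\mu_{I''}|. \tag{3.9}$$

In the next two results we assume that $K\delta\Phi\le10^{-6}$. Since $\Phi\ge\rho\log2$, this implies

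$$\varepsilon\rho\le2\cdot10^{-5}. \tag{3.10}$$

The proof of (ii) below uses the trace inequality behind Welch's bound [15]. The net argument in (iii) is adapted from [4, Section 3], which builds on [3, 11].

**Lemma 3.5.** *In the situation of Lemma 3.4, let $K\delta\Phi\le10^{-6}$. Let $[p,q)$ be an interval such that*

$$\varepsilon S(I)\le w_I^2/100\qquad\text{for each interval }I\subseteq[p,q), \tag{3.11}$$

*and write $w=w_{pq}$. Then the following assertions hold.*

(i) *$w_I^2\le5\|u_I\|^2$ and $|\mu_I|\le1.1\|u_I\|$ for each interval $I\subseteq[p,q)$.*

(ii) *Among any $l$ disjoint subintervals of $[p,q)$ there is one, $I$, with $\|u_I\|^2\le10\rho w^2/l$.*

(iii) *$(q-p)\Delta\le w\min\{24\delta/\Delta,\ (9\sqrt\rho)^{\rho+1}\}$.*

*Proof.* (i). Let $I=[a,b)\subseteq[p,q)$. For each unit vector $u$, the family $\psi_k=K^{-1}F'(x_k)u$ is admissible by (3.1). Using also $Kw_I\le\varepsilon$ and (3.11), we get

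$$\|u_I+F'(x_a)^T\mu_I\|=\Big\|\sum_{k\in I}(F'(x_k)-F'(x_a))^T\lambda_k\Big\|\le Ks(I)\le\frac{w_I}{100}. \tag{3.12}$$

Hence, by (3.1),

$$\big(1-\tfrac\varepsilon2\big)|\mu_I|\le\|u_I\|+w_I/100, \tag{3.13}$$

and in particular $|\mu_I|\le2w_I$.

For $b\le j\le q$, put $\beta_I(j):=\sum_{k\in I}\langle\lambda_k,F(x_k)-F(x_j)\rangle$. By (3.5), every term of this sum is positive and $(b-a)\Delta^2\le\frac43\beta_I(j)$. By (3.3), the family $\frac{2}{3\varepsilon}E(x_k,x_j)$, $k\in I$, is admissible. Together with (3.2) for $\lambda=\mu_I$, this gives

$$2\Big|\sum_{k\in I}\langle\lambda_k,E(x_k,x_j)\rangle\Big|\le\varepsilon\|u_{aj}\|\,|\mu_I|+3\varepsilon s(I).$$

Summing (3.8) with $y=x_j$ over $k\in I$, we obtain

$$\|u_{bj}\|^2+\tfrac23\beta_I(j)\le\|u_{aj}\|^2+\varepsilon\|u_{aj}\|\,|\mu_I|+0.03\,w_I^2\le\|u_{aj}\|^2+0.04\,w_{aj}^2. \tag{3.14}$$

Since $w_{aj}\le2\max_{a\le b\le j}\|u_{bj}\|$, it follows that $w_{aj}^2\le4\|u_{aj}\|^2+0.16\,w_{aj}^2$. This proves the first inequality of (i), and the second follows from (3.13).

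We record two further consequences. First, by (3.14),

$$\beta_I(j)\le1.56\,w^2,\qquad(q-p)\Delta^2\le3w^2. \tag{3.15}$$

Second, let $\Pi$ be the orthogonal projection onto the $\rho$-dimensional space $V:=\mathrm R(F'(x_0)^T)$. By (3.1), (3.12) and (i),

$$\|u_I-\Pi u_I\|\le\|u_I+F'(x_0)^T\mu_I\|\le Ks(I)+\varepsilon\|u_I\|\le0.1\|u_I\|. \tag{3.16}$$

As $5\|u_I\|^2\ge w_I^2\ge\Delta^2$, the unit vector $\hat u_I:=u_I/\|u_I\|$ is defined, and $\|\Pi\hat u_I\|^2\ge0.99$.

(ii). Let $\omega\le w$ be the smallest value of $\|u_I\|$ among the $l$ given intervals. Let $I=[a,b)$ and $J=[a',b')$ be two of them with $b\le a'$. We have

$$\langle\mu_I,F(x_{b'})-F(x_{a'})\rangle=\beta_I(a')-\beta_I(b').$$

By (3.1), the left side differs from $\langle F'(x_a)^T\mu_I,u_J\rangle$ by at most $\varepsilon|\mu_I|\,\|u_J\|$. By (3.12), the latter number differs from $-\langle u_I,u_J\rangle$ by at most $\varepsilon s(I)$. Therefore

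$$|\langle\hat u_I,\hat u_J\rangle|\le\omega^{-2}\big(\beta_I(a')+\beta_I(b')+\varepsilon s(I)\big)+2\varepsilon.$$

For fixed $J$, the sum of the expression in parentheses over the intervals $I$ preceding $J$ is at most

$$\beta_{[p,a')}(a')+\beta_{[p,a')}(b')+\varepsilon S([p,q))\le4w^2,$$

by (3.15) and (3.11). Thus the matrix $G:=\sum_I\hat u_I\hat u_I^T$ satisfies

$$\operatorname{tr}G^2=\sum_{I,J}\langle\hat u_I,\hat u_J\rangle^2\le\sum_{I,J}|\langle\hat u_I,\hat u_J\rangle|\le l+\frac{8lw^2}{\omega^2}+2\varepsilon l^2\le\frac{9lw^2}{\omega^2}+2\varepsilon l^2.$$

On the other hand, the Cauchy-Schwarz inequality gives $\rho\operatorname{tr}G^2\ge(\operatorname{tr}\Pi G)^2\ge0.98\,l^2$. By (3.10), $0.9\,l\le9\rho w^2/\omega^2$, which is (ii).

(iii). The first bound follows from (3.15) and $w\le8\delta$. For the second, fix $a\in[p,q)$ and let $a<b\le j\le q$. By (3.14) and (i),

$$2\langle u_{ab},u_{aj}\rangle=\|u_{ab}\|^2+\|u_{aj}\|^2-\|u_{bj}\|^2\ge0.85\|u_{ab}\|^2-2\varepsilon\|u_{ab}\|\,\|u_{aj}\|.$$

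By (3.16), (3.11) and (i),

$$|\langle u_{ab}-\Pi u_{ab},u_{aj}\rangle|\le\varepsilon s([a,b))+\varepsilon\|u_{ab}\|\,\|u_{aj}\|\le0.05\|u_{ab}\|^2+\varepsilon\|u_{ab}\|\,\|u_{aj}\|.$$

Hence $\langle\Pi\hat u_{ab},\Pi\hat u_{aj}\rangle\ge-2\varepsilon$.

Let $y$ be the point of least norm in the convex hull of the vectors $\Pi\hat u_{ab}$, $a<b\le q$. By Carathéodory's theorem it is a convex combination of at most $\rho+1$ of them, so

$$\|y\|^2\ge\frac{0.99}{\rho+1}-2\varepsilon\ge\frac1{4\rho}.$$

By minimality, $\langle y/\|y\|,\hat u_{ab}\rangle\ge\|y\|\ge1/(2\sqrt\rho)$ for all $b\in(a,q]$.

The standard volume estimate provides a $1/(4\sqrt\rho)$-net of the unit sphere of $V$ with at most $(1+8\sqrt\rho)^\rho\le(9\sqrt\rho)^\rho$ points. Fix such a net. For each $a\in[p,q)$ it contains a point $\nu_a$ with

$$\langle\nu_a,x_b-x_a\rangle\ge\frac{\|u_{ab}\|}{4\sqrt\rho}\ge\frac{\Delta}{9\sqrt\rho}\qquad\text{for }a<b\le q.$$

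If $a_1<\dots<a_t$ have the same net point $\nu$, then $w\ge\langle\nu,x_q-x_{a_1}\rangle\ge t\Delta/(9\sqrt\rho)$. Summing over the net proves (iii). □

We now show that (3.11) holds automatically. The merging procedure in the proof is that of Young [16].

**Proposition 3.6.** *In the situation of Lemma 3.4, let $K\delta\Phi\le10^{-6}$. Then $S(I)\le1200\,\Phi\,w_I^2$, and hence $\varepsilon S(I)\le0.0096\,w_I^2$, for every interval $I$.*

*Proof.* We use induction on the number of elements of $I=[p,q)$, the case of one element being trivial. Let $q-p\ge2$ and $w=w_I$. By (3.9), (3.4) and $\Delta\le w$,

$$S([p,q))\le S([p,q-1))+\tfrac54w^2.$$

The induction hypothesis and (3.10) now give (3.11), both for $I$ and for its proper subintervals. So Lemma 3.5 applies. Put

$$M:=\min\Big\{24\rho\Big(2+\frac\delta{\rho\Delta}\Big),\ (9\sqrt\rho)^{\rho+1}\Big\}\ge10\rho.$$

By Lemma 3.5(iii), $\sum_J\|u_J\|\le Mw$ for any family of disjoint subintervals $J$ of $I$. Together with Lemma 3.5(ii), this shows that, among $l$ disjoint subintervals, the one with the smallest $\|u_J\|$ satisfies

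$$\|u_J\|^2\le w^2f(l),\qquad f(l):=\min\{1,\ 10\rho/l,\ M^2/l^2\}. \tag{3.17}$$

Let $\mathcal F$ be a family of disjoint subintervals of $I$. Cut each member into one-element pieces, and rebuild the members by merging two adjacent pieces at a time. A member that currently has $i$ pieces needs $i-1$ more merges and contains $\lfloor i/2\rfloor\ge(i-1)/2$ disjoint pairs of adjacent pieces. Hence, when $t$ merges remain in total, at least $l=\lceil t/2\rceil$ disjoint pairs are available. Merge a pair whose union $J$ satisfies (3.17). By (3.9) and Lemma 3.5(i), the sum of $s$ over all pieces increases by at most

$$1.1\,w_J^2\le6\|u_J\|^2\le6w^2f(l).$$

That sum is initially zero, and each value of $l$ occurs at most twice. Therefore

$$\sum_{J\in\mathcal F}s(J)\le12w^2\int_0^\infty f(\tau)\,d\tau=240\,\rho\,w^2\log\frac{eM}{10\rho}.$$

Finally, $eM/(10\rho)$ is at most $(2+\delta/(\rho\Delta))^4$, and also at most $(9e\sqrt\rho)^\rho\le(\rho+1)^{5\rho}$. Its logarithm is therefore at most $5\Phi/\rho$, which completes the induction. □

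**Proposition 3.7.** *Suppose that the second inequality in (1.6) holds. If the steps $0,\dots,n-1$ are truncated, then*

$$\|x_n-\bar x\|^2+\tfrac34n\Delta^2\le1.1\,\delta^2. \tag{3.18}$$

*Proof.* The case $n=0$ is clear. Let $n\ge1$ and assume (3.18) for all smaller indices. Then $\|x_k-\bar x\|\le1.05\delta$ for $k<n$, and $\|x_n-\bar x\|\le2.05\delta$. Thus $x_0,\dots,x_n\in\mathbf B$ and $w_{0n}\le3.1\delta$, and Lemma 3.4 applies. Since $\bar z=F(\bar x)-E(x_0,\bar x)$, (3.5) and (3.8) give

$$\|x_n-\bar x\|^2+n\Delta^2\le\delta^2+2|\Sigma|,\qquad\Sigma:=\sum_{k<n}\langle\lambda_k,E(x_k,\bar x)-E(x_0,\bar x)\rangle.$$

If $K\delta^2\le\Delta/20$, then (3.2) and (3.4) give $2|\Sigma|\le nK\cdot2.1\delta^2\cdot\frac54\Delta\le\frac14n\Delta^2$.

If $K\delta\Phi\le10^{-6}$, note that the family $\frac2\varepsilon E(x_k,\bar x)$, $k<n$, is admissible by (3.3). Proposition 3.6 then gives $2|\Sigma|\le\varepsilon s([0,n))\le0.0096(3.1\delta)^2\le0.1\delta^2$.

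In both cases (3.18) follows. □

## 4. Convergence criteria

Recall $\delta$, $\rho$ and $\Phi$ from (1.3) and (1.5). The quantities of Section 2 are now taken with

$$\xi:=\min\{\eta\delta,\Delta\},\qquad\alpha:=\frac{\eta}{1+(\eta-1)\int_0^\xi L(\tau)\,d\tau}, \tag{4.1}$$

where $\xi<\Lambda$ is understood whenever $\alpha$ is used.

**Theorem 4.1.** *Let $h:\mathbb R^m\to\mathbb R$ be convex with $C=\operatorname{argmin}h\ne\emptyset$. Let $\eta\ge1$, $\Delta\in(0,+\infty]$ and $0<\delta<+\infty$. Assume one of the following.*

(a) *$\delta\le\Delta$ and $\xi\le b_\alpha$, and the weak-Robinson and $L$-average Lipschitz conditions hold on $\mathbf B(x_0,r_\alpha^*)$.*

(b) *$\delta>\Delta$, the weak-Robinson condition holds on $\mathbf B(x_0,4\delta)$, the pair $(T_{x_0}^{-1},F')$ is Lipschitz continuous there with modulus $K$, and*

$$\eta K\Delta\le1,\qquad K\delta\le\max\Big\{\frac\Delta{20\delta},\ \frac{10^{-6}}\Phi\Big\}. \tag{4.2}$$

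*Then Algorithm $\mathbf A(\eta,\Delta,x_0)$ is well defined, and every sequence $\{x_k\}$ that it generates converges to a point $x^*$ with $F(x^*)\in C$.*

*In case (a), all steps are full and, for each $k\ge0$,*

$$\|d_k\|\le t_{k+1}-t_k,\qquad\|d_{k+1}\|\le(t_{k+2}-t_{k+1})\Big(\frac{\|d_k\|}{t_{k+1}-t_k}\Big)^2,\qquad\|x_k-x^*\|\le r_\alpha^*-t_k. \tag{4.3}$$

*In case (b), the sequence stays in $\mathbf B(x_0,4\delta)$, and there is $N\le2\delta^2/\Delta^2$ such that the truncated steps are exactly $0,\dots,N-1$. Moreover, for each $j\ge0$,*

$$\|d_{N+j+1}\|\le\tfrac58\eta K\|d_{N+j}\|^2,\qquad\|x_{N+j}-x^*\|\le2\big(\tfrac58\big)^{2^j-1}\Delta. \tag{4.4}$$

*Proof.* Assume (a). We combine Lemma 3.3 with the majorization argument of [9]. Since $\delta\le\Delta$, step $0$ is full, and $\|d_0\|\le\xi=t_1-t_0$ by (2.1). Let $k\ge1$, and suppose that each step $i<k$ is full with $\|d_i\|\le t_{i+1}-t_i$. Then $\|x_{k-1}-x_0\|\le t_{k-1}$.

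Write $\ell=\int_0^{t_k}L$. Since $\xi\le t_k<r_\alpha$, (4.1) gives $\eta\le\alpha(1+(\eta-1)\ell)$, and hence

$$0<-\eta\phi_\alpha'(t_k)=\eta(1-\alpha\ell)\le\alpha(1-\ell).$$

The function

$$\chi(t):=\int_0^1L(t_{k-1}+t\tau)(1-\tau)\,d\tau$$

is nondecreasing, and Taylor's formula gives $\phi_\alpha(t_k)=\alpha(t_k-t_{k-1})^2\chi(t_k-t_{k-1})$. Lemma 3.3 with $t=t_{k-1}$ and $t'=t_k$ therefore yields

$$\eta\,d(0,\mathfrak D_\infty(x_k))\le\frac{\eta\,\|d_{k-1}\|^2\chi(\|d_{k-1}\|)}{1-\ell}\le(t_{k+1}-t_k)\Big(\frac{\|d_{k-1}\|}{t_k-t_{k-1}}\Big)^2\le t_{k+1}-t_k.$$

By Lemma 2.2, the last number is at most $\xi\le\Delta$. So step $k$ is full, and (2.1) completes the induction. The convergence of $\{x_k\}$ and (4.3) follow.

Assume (b). Either term of the maximum in (4.2) gives $K\delta\le1/20$, so the standing assumptions of Section 3 hold. The algorithm is well defined because $\Delta<+\infty$. By Proposition 3.7, there is a first full step $N$, and

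$$N\le2\delta^2/\Delta^2,\qquad\|x_N-x_0\|\le2.05\delta.$$

Put $\theta=5/8$ and note that $\sum_{i\ge0}\theta^{2^i-1}<1.91$. We show by induction that step $N+j$ is full and that $\|d_{N+j}\|\le\theta^{2^j-1}\Delta$. This is clear for $j=0$. If it holds up to $j$, then

$$\|x_{N+j}-x_0\|+\|d_{N+j}\|\le2.05\delta+1.91\Delta<4\delta.$$

Lemma 3.3 with $L\equiv K$, together with $4K\delta\le1/5$ and $\eta K\Delta\le1$, gives

$$\eta\,d(0,\mathfrak D_\infty(x_{N+j+1}))\le\tfrac58\eta K\|d_{N+j}\|^2\le\theta^{2^{j+1}-1}\Delta.$$

So step $N+j+1$ is full, and (2.1) completes the induction and proves the first inequality in (4.4). The convergence and the second inequality follow from $\sum_{i\ge j}\theta^{2^i-1}\le\theta^{2^j-1}\sum_{i\ge0}\theta^{2^i-1}$.

In both cases $F(x_k)+F'(x_k)d_k\in C$ for all large $k$, and $d_k\to0$. Since $C$ is closed, $F(x^*)\in C$. □

**Remark 4.2.** If $C$ is a cone and $\eta\delta\le\Delta$, case (a) is [9, Theorem 4.1]. The rest of case (a) is a modest extension of that theorem, and the substantial addition is case (b).

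**Remark 4.3.** The hypotheses involve $h$ only through $C$. They are also affine invariant: $\delta$, $\rho$, $L$ and $K$ do not change when $(h,F)$ is replaced by $(h\circ A^{-1},AF)$ with $A$ invertible.

## 5. Applications

We first derive criteria with no lower bound on $\Delta$ under conditions of Kantorovich and Smale type. We then examine how far (4.2) can be relaxed.

### 5.1. Kantorovich's type condition

**Theorem 5.1.** *Suppose that the weak-Robinson condition holds on $\mathbf B(x_0,4\eta\delta)$ and that $(T_{x_0}^{-1},F')$ is Lipschitz continuous there with modulus $K$. Assume that*

$$\min\{\eta\delta,\Delta\}\le\frac1{K(\eta+1)}\qquad\text{and}\qquad K\delta\le\frac{10^{-6}}{\rho^2\log(\rho+1)}. \tag{5.1}$$

*Then every sequence generated by Algorithm $\mathbf A(\eta,\Delta,x_0)$ converges to a solution of (1.1). If $\eta=1$, the second inequality in (5.1) alone is sufficient, for every $\Delta\in(0,+\infty]$.*

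*Proof.* If $\Delta<\delta$, then (5.1) implies (4.2), because $\Phi\le\rho^2\log(\rho+1)$. If $\delta\le\Delta$, take $L\equiv K$. Then $b_\alpha=(1+(\eta-1)K\xi)/(2\eta K)$, so $\xi\le b_\alpha$ is equivalent to the first inequality in (5.1). Moreover,

$$r_\alpha^*=\frac{2\xi}{1+\sqrt{1-2\alpha K\xi}}\le2\eta\delta,$$

and Theorem 4.1(a) applies. For $\eta=1$, the second inequality in (5.1) implies the first. □

### 5.2. Weak γ-condition

The hypothesis (5.2) below is the weak $\gamma$-condition of [9, Section 5.2].

**Theorem 5.2.** *Let $F$ be $C^2$, and let $\gamma>0$ satisfy*

$$3\gamma\delta\le\min\Big\{\frac1{\eta(\eta+1)},\ \frac{10^{-6}}{\rho^2\log(\rho+1)}\Big\}.$$

*Suppose that the weak-Robinson condition holds on $\mathbf B(x_0,4\eta\delta)$ and that, for all $x$ in this ball and all unit vectors $u,u'$,*

$$d\big(0,T_{x_0}^{-1}(F''(x)(u,u'))\big)\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}. \tag{5.2}$$

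*Then, for every $\Delta\in(0,+\infty]$, every sequence generated by Algorithm $\mathbf A(\eta,\Delta,x_0)$ converges to a solution of (1.1).*

*Proof.* Multiplying the two bounds on $\gamma\delta$ gives $\gamma\eta\delta\le10^{-3}$, so the right side of (5.2) is at most $3\gamma$. The function $y\mapsto d(0,T_{x_0}^{-1}y)$ is sublinear, and $(F'(x)-F'(x'))u$ lies in the convex hull of the compact set $\{F''(y)(x-x',u):y\in[x',x]\}$. Hence $(T_{x_0}^{-1},F')$ is Lipschitz continuous on the ball with modulus $K=3\gamma$, and Theorem 5.1 applies. □

### 5.3. Sharpness of the criterion

In the example below, the iterates make successive quarter turns about a solution, each in a new coordinate plane. The nonlinearity increases the radius slightly at each turn. We begin with a single turn.

**Lemma 5.3.** *Let $\kappa,R>0$, $\kappa R\le1/4$ and $0<\sigma\le\kappa R^2/100$. There is a planar polygonal path from $(R,0)$ to a point $(0,R')$, with at most $2.5R/\sigma$ edges, that has the following properties.*

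(i) *Each edge leads from a point $(a,b)$ to a point $(a-p,b+q)$, where $p,q\ge0$ and*
$$g:=p(a-p)-q(b+q)+\kappa qa^2\ge0. \tag{5.3}$$
*All edges have length $\sigma$, except that the last may be shorter.*

(ii) *All vertices satisfy $a^2+b^2\ge0.99R^2$, and $R\sqrt{1+\kappa R/5}\le R'\le1.3R$.*

*Proof.* As long as $a>\sigma$, take the largest $q\in[0,\sigma]$ for which (5.3) holds with $p=\sqrt{\sigma^2-q^2}$; the value $q=0$ is always allowed. When $0<a\le\sigma$, finish with $(p,q)=(a,0)$.

Along an edge, $a^2+b^2$ changes by $2\kappa qa^2-2g-p^2-q^2$. Hence $b^2\le R^2+2\kappa R^2b\le R^2+Rb/2$ at all vertices, and so $b\le1.3R$. Every edge but the last has $p+q\ge\sigma$, and $\sigma\le R/400$. Thus the construction ends after at most $2.3R/\sigma+1\le2.5R/\sigma$ edges.

By maximality, an edge with $g>0$ has $(p,q)=(0,\sigma)$. Such an edge increases $a^2+b^2$ and satisfies $b+q\le\kappa a^2\le R/4$. Every other edge changes $a^2+b^2$ by at least $2\kappa qa^2-\sigma^2$. Therefore $a^2+b^2\ge R^2-2.5R\sigma\ge0.99R^2$ at all vertices.

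In particular $R'>R/2$. The edges with $b\le R/2$ and $b+q>R/4$ have $g=0$ and $a^2\ge R^2/2$, and their values of $q$ add up to at least $R/4$. Consequently

$$R'^2\ge R^2+\kappa R^3/4-2.5R\sigma\ge R^2(1+\kappa R/5).\qquad\square$$

**Theorem 5.4.** *Let $K,\delta,\Delta>0$ and $v\in\mathbb N$ satisfy*

$$10^5\max\{\Delta/\delta,\ 1/v\}\le K\delta\le1. \tag{5.4}$$

*Then there are a $C^1$ map $F:\mathbb R^v\to\mathbb R^v$, a point $x_0$, and a polyhedral convex function $h$ with $C=\{0\}$, such that the following assertions hold.*

(i) *$F'(x_0)$ is invertible, $\|F'(x_0)^{-1}F(x_0)\|=\delta$, and $F'(x_0)^{-1}F'$ is Lipschitz continuous on $\mathbb R^v$ with modulus $K$. Moreover, $F$ has a zero within distance $\delta$ of $x_0$.*

(ii) *For every $\eta\ge1$, Algorithm $\mathbf A(\eta,\Delta,x_0)$ generates exactly one sequence, and it stops at a point $x_N$ with $F(x_N)\ne0$.*

*Proof.* Denote coordinates by $x^0,\dots,x^{v-1}$ and the standard basis by $e_0,\dots,e_{v-1}$. Put $\kappa=K/250$, and define $R_1>0$ by $2R_1^2+\kappa^2R_1^4=\delta^2$. By (5.4),

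$$\kappa R_1\le1/250,\qquad R_1\ge\delta/2,\qquad\Delta\le\kappa R_1^2/100.$$

We construct in turn the sequence, the map $F$ and the function $h$.

*The sequence.* Let $\sigma\in[\Delta/2,\Delta)$. Apply Lemma 5.3 with $R=R_i$ to define $R_{i+1}:=R'$, until the first index $n\ge2$ with $\kappa R_n>1/4$. For $i<n$,

$$\frac1{R_i}-\frac1{R_{i+1}}\ge\frac{1-(1+\kappa R_i/5)^{-1/2}}{R_i}\ge\frac\kappa{11}.$$

Hence $n-1\le11/(\kappa R_1)\le5500/(K\delta)$, and so $n\le v-1$.

Start at $x_0=R_1(e_0+e_1)$. In stage $i=1,\dots,n-1$, follow the $i$th path in the plane spanned by $e_i$ and $e_{i+1}$, an edge $(p,q)$ giving the step

$$d_k=-\zeta e_0-pe_i+qe_{i+1},\qquad\zeta:=\sqrt{\Delta^2-p^2-q^2}>0. \tag{5.5}$$

Then take one more step, equal to $-\sqrt{\Delta^2-\sigma^2}\,e_0-\sigma e_n$. This leads to a point $x_M=\tau e_0+(R_n-\sigma)e_n$.

The last edges of the paths lower the coordinate $x^0$ by at most $(n-1)\Delta\le0.11R_1$ in total. Each other step lowers it by $\sqrt{\Delta^2-\sigma^2}$, and $M$ is bounded independently of $\sigma\in[\Delta/2,\Delta)$. We fix $\sigma$ so close to $\Delta$ that $0<\tau<R_1$.

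Finally, repeat the step $-\Delta e_n$ until reaching $x_N=\tau e_0+t^*e_n$ with $R_n/2\le t^*<R_n/2+\Delta$. All steps have length $\Delta$.

*The map.* Put $r=R_n/5$ and

$$\psi(x):=(x^n-t^*)\Big(\max\Big\{0,\ 1-\frac{\|x-x_N\|^2}{r^2}\Big\}\Big)^2,\qquad F(x):=x+\kappa\sum_{i=1}^{n-1}(x^i)^2e_{i+1}-\psi(x)e_n.$$

The function $\psi$ vanishes near $0,x_0,\dots,x_M$. Indeed, by Lemma 5.3(ii), the points of stage $n-1$ are at distance at least $0.76R_n-t^*>r$ from $x_N$. For the other points it suffices to look at the coordinate $x^n$.

The function $\psi$ is $C^1$, and differentiation gives $\|\nabla^2\psi\|\le12/r\le240\kappa$ in $\mathbf B(x_N,r)$. So $F'$ is Lipschitz continuous with modulus $242\kappa$. Further,

$$F'(x_0)^{-1}=\mathbf I-2\kappa R_1e_2e_1^T,\qquad F'(x_0)^{-1}F(x_0)=x_0-\kappa R_1^2e_2.$$

Since $242\kappa(1+2\kappa R_1)\le K$, $F(0)=0$ and $\|x_0\|\le\delta$, assertion (i) holds.

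*The separation inequalities.* Put $z_k=F(x_k)+F'(x_k)d_k$ for $k<N$, and $z_N=F(x_N)$. At a point $x=\tau e_0+te_n$ with $t\ge t^*$, we have

$$F(x)=\tau e_0+\varphi(t)e_n,\qquad F'(x)e_n=F'(x)^Te_n=\varphi'(t)e_n,$$

where $\varphi(t):=t-\psi(x)$. With $y=(t-t^*)^2/r^2$, one has $\varphi'(t)=6y-5y^2$ for $y\le1$, and $\varphi'(t)=1$ otherwise. Thus $\varphi'(t^*)=0$, $0<\varphi'(t)\le2$ for $t>t^*$, and $t^*\le\varphi(t)\le t$. As $t^*>1/(8\kappa)>30R_1$, it follows that

$$z_j=\tau e_0+z_j^ne_n\quad\text{with}\quad\tau<z_j^n<R_n-\sigma\qquad\text{for }M\le j\le N. \tag{5.6}$$

We claim that for each $k<M$ there is $\lambda_k$ with $F'(x_k)^T\lambda_k=-d_k$ and

$$\langle\lambda_k,z_k-z\rangle>0\qquad\text{for }z\in\{0,z_{k+1},\dots,z_N\}. \tag{5.7}$$

For $k=M-1$, take $\lambda_k=-d_k$. Then $z_k=x_M$, and (5.7) follows from (5.6).

Now let $d_k$ be the step (5.5), corresponding to the edge from $(a,b)$ to $(a',b')$. Take

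$$\lambda_k=\zeta e_0+\lambda',\qquad\lambda':=(p+2\kappa aq)e_i-qe_{i+1}.$$

Then $F'(x_k)^T\lambda_k=-d_k$, and

$$z_k^i=a',\qquad z_k^{i+1}=b'+\kappa a'^2-\kappa p^2,\qquad\langle\lambda',z_k\rangle=g\ge0.$$

Every $z$ in (5.7) has $z^0<z_k^0$, so it suffices to show that $\langle\lambda',z_k-z\rangle\ge0$. If $z=0$, or if $z$ comes after stage $i$, then $z^i=0$ and $z^{i+1}\ge0$, and the inequality is clear. Otherwise $z$ comes from a later edge $(\tilde p,\tilde q)$ of the same path, ending at a point $(a'',b'')$. In that case

$$\langle\lambda',z_k-z\rangle=p(a'-a'')+q(b''-b')+\kappa q\big[(a'-a'')(2a-a'-a'')+p^2-\tilde p^2\big]\ge0,$$

because $2a-a'-a''\ge a'-a''\ge\tilde p$. This proves the claim.

*The convex function.* Let $h_M=\|\cdot\|_\infty$. For $k=M-1,\dots,0$, put

$$h_k(z):=\max\{h_{k+1}(z),\ h_{k+1}(z_k)+1+c_k\langle\lambda_k,z-z_k\rangle\}.$$

By (5.7), we can choose $c_k>0$ so large that the new affine function is negative at $0,z_{k+1},\dots,z_N$. Let $h=h_0$. Then $h\ge\|\cdot\|_\infty$ and $h(0)=0$, so $C=\{0\}$.

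By construction, $h$ is differentiable at $z_k$ with gradient $c_k\lambda_k$ for $k<M$. By (5.6), it is differentiable at $z_k$ with gradient $e_n$ for $M\le k\le N$. Thus, for each $k<N$, the vector $F'(x_k)^T\nabla h(z_k)$ is a negative multiple of $d_k$. Since $\|d_k\|=\Delta$, the gradient inequality shows that $D_\Delta(x_k)=\{d_k\}$.

Finally, $F'(x_N)^T\nabla h(z_N)=\varphi'(t^*)e_n=0$. So $0\in D_\Delta(x_N)$, although $F(x_N)\ne0$. This proves (ii). □

**Remark 5.5.** In Theorem 5.4 we have $\rho=v$, and $T_{x_0}$ is surjective. For large $v$ and small $\Delta$, the product $K\delta$ may be arbitrarily small. Hence no dimension-free bound on $K\delta$ can replace the requirement $\eta\delta\le\Delta$ in (1.4).

If $K\delta>1/2$, a solution need not exist, as the component $\delta-t+Kt^2/2$ shows. So, in all cases, the right side of the second inequality in (4.2) cannot be raised to $10^5\max\{\Delta/\delta,1/\rho\}$. It is therefore optimal up to an absolute constant when $\delta\le\rho\Delta$, and up to a constant multiple of $\Phi/\rho\le\log(2+\delta/(\rho\Delta))$ in general. We do not know whether $\rho^2\log(\rho+1)$ in (5.1) can be replaced by a constant multiple of $\rho$.

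The last example shows that the constant $1$ in the first inequality of (4.2) cannot be replaced by $2$.

**Example 5.6.** Let $v=2$, $m=1$, $h=|\cdot|$ and $F(x)=(\|x\|^2-1)/2$. Let $\Delta\le1/80$, $r=\sqrt{1+\Delta^2}$ and $\|x_0\|=r+2\Delta$. Then $K=1/\|x_0\|$ and $\Delta<\delta<2\Delta$. Hence $K\delta^2\le\Delta/20$, and the second inequality in (4.2) holds.

The first two steps are radial and have length $\Delta$, so $\|x_2\|=r$. At any point $x$ with $\|x\|=r$, we have $d(0,\mathfrak D_\infty(x))=\Delta^2/(2r)$. If $\eta K\Delta\ge2$, the algorithm may therefore choose a step $d$ with $\|d\|=\Delta$ and $\langle x,d\rangle=-\Delta^2/2$. Then $\|x+d\|=r$ again, and repeating this choice gives a sequence that does not converge.
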